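# AVERAGING RANDOM PROJECTIONS IS NECESSARY: LAST-ITERATE RATES WITHOUT CONSTRAINT REGULARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic gradient methods for problems with many constraints project each iterate on a few sampled constraints. Liu, Gu and Wang proposed averaging $M$ such projections to stabilize the iterates. However, the known rates have the same order for every $M$, and their constants depend on the constraint system. We show that averaging decides whether a rate free of these constants exists at all. For strongly convex objectives, the worst-case expected optimality gap of the $T$th iterate is $O(\log T/T+e^{-\sqrt M})$, and it is at least $e^{-O(M)}$ for all large $T$. Thus the single-projection method has no uniform rate, while polylogarithmic averaging recovers the rate of unconstrained stochastic gradient descent. Up to logarithmic factors, $\sqrt T$ projections per iteration are necessary and sufficient to keep every iterate at this rate with high probability.

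***Index Terms***— Stochastic Optimization, Random Projection Method, Last Iterate, Linear Regularity, Lower Bounds

## 1. INTRODUCTION

Online classification, signal recovery and network estimation lead to problems of the form

$$\min_x\ \big\{F(x)=\mathbf E[f(x;v)]\big\}\quad\text{s.t. } x\in X=\cap_{i=1}^m X_i, \tag{1}$$

where the $X_i\subset\Re^n$ are closed convex sets and $m$ is too large for projection on $X$. The *Incremental Constraint Projection Method* (ICPM, see [2, 3]) follows each gradient step by a projection on one sampled set. Liu, Gu and Wang [1] proposed the *Incremental Constraint Averaging Projection Method* (ICAPM), which averages $M$ sampled projections. They sought a better rate and more stable iterates.

Existing rates do not separate the two methods. They rest on *linear regularity*, that is, $\mathrm{dist}^2(x,X)\le\eta\max_i\mathrm{dist}^2(x,X_i)$. The bound for averaging in [4] is the same for all $M$ and is proportional to $m\eta$. It therefore says nothing in the online regime, where most constraints have not yet been seen. Other minibatch schemes improve the constants under a similar condition (see [5, 6]). The bounds of [7] concern time averages and depend on the norm of a Lagrange multiplier. When there is no objective, one projection per step already gives a near-optimal last-iterate rate without regularity (see [9], improving [8]).

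All this suggests that averaging is dispensable. We prove that it is not. For strongly convex $F$, we ask for guarantees on the current iterate that do not depend on $m$, $n$, $\eta$ or any multiplier.

- $M=O(\log^2T)$ gives expected gap $O(\log T/T)$ for every constraint system (Theorem 1).
- For fixed $M$ and every large $T$, there is an instance on which the $T$th iterate is suboptimal by a constant, with probability $1-1/T$. Its objective is a squared distance with exact gradients. Any polynomial rate requires $M=\Omega(\log T)$ (Theorem 2).
- To control all iterates simultaneously, the threshold is $M=\sqrt T$, up to logarithmic factors (Theorem 3).

The upper bounds combine the suffix averages of Shamir and Zhang [10] with a covariance inequality related to the proximal average [12]. The lower bound builds sets as convex hulls of prescribed projections, as in performance estimation [13], and accumulates error over many time scales, as in [11]. Its main difficulty is that the samples are i.i.d., so the constraints must read the time from the iterate itself.

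**Outline** Section 2 fixes the setting. Section 3 recalls ICAPM. Section 4 proves the three theorems. Section 5 applies them to classification and consensus.

## 2. PRELIMINARIES

We use the sampling model of [1], with all samples independent.

- At a point $x$ we can draw $\widetilde\nabla f(x;v)$, whose mean is a subgradient of $F$ at $x$.
- We can draw a uniform index $\omega$ and compute the Euclidean projection $\Pi_\omega$ on $X_\omega$.

The upper bounds hold unchanged for any distribution on a measurable, possibly infinite, family of sets. We write $\mathbf E_\omega$ for the average over a fresh index, and $C$ for absolute constants whose values may change.

Let $x^*$ solve (1) and put $F^*=F(x^*)$. We measure the optimality gap $F(x)-F^*$ and the violation

$$\Phi(x)=\mathbf E_\omega\|x-\Pi_\omega x\|^2.$$

The gap can be negative at infeasible points, and we seek upper bounds on both quantities. The distance $\|x-x^*\|$ admits no uniform rate, because a decisive constraint may never be sampled.

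## 3. ICAPM ALGORITHM

For a $\sigma$-strongly convex objective we use the standard stepsize $\alpha_k=1/(\sigma(k+1))$. ICPM is the case $M=1$.

> **Algorithm 1: ICAPM [1]**
>
> Choose any $x_0\in\Re^n$. For $k=0,1,2,\ldots$
>
> (1) Set $y_{k+1}=x_k-\alpha_k\widetilde\nabla f(x_k;v_k)$.
>
> (2) Draw $\omega_1,\ldots,\omega_M$ and set $x_{k+1}=\frac1M\sum_{i=1}^M\Pi_{\omega_i}y_{k+1}$.

For every $M$, the usual telescoping argument gives expected gap $O(\log T/T)$ for the time average of the iterates. As in [1], our concern is the iterate that an online system actually holds.

## 4. CONVERGENCE ANALYSIS

### 4.1. Convergence Rate in Expectation

**Assumption 1** (Basic Assumptions). *The set $X$ is nonempty, $F$ is $\sigma$-strongly convex, and for some $R>0$ and all $x,v$,*
$$\|\widetilde\nabla f(x;v)-\sigma(x-x^*)\|\le\sigma R.$$

This covers $\frac\sigma2\|x\|^2$ plus any uniformly Lipschitz convex loss. No constraint qualification is imposed.

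In the proofs of the upper bounds we translate and rescale so that $x^*=0$, $F^*=0$ and $\sigma=R=1$. Then $h=F-\frac12\|\cdot\|^2$ is convex and 1-Lipschitz with $h(0)=0$, so $F\ge-\frac12$. The functions $h_k(u)=kh(u/k)$ are convex, 1-Lipschitz and nonincreasing in $k$. Put

$$u_k=kx_k,\qquad w_k=ky_k,\qquad \xi_k=x_k-\widetilde\nabla f(x_k;v_k).$$

Then $w_{k+1}=u_k+\xi_k$ and $\|\xi_k\|\le1$, and hence $\|u_k\|\le\|w_k\|\le k$. For $k\ge1$, the conditional mean $\bar\xi_k$ of $\xi_k$ lies in $-\partial h_k(u_k)$. Define

$$u_{k,\omega}=k\Pi_\omega y_k,\quad \bar u_k=\mathbf E_\omega u_{k,\omega},\quad \beta_k^2=\mathbf E_\omega\|u_{k,\omega}-\bar u_k\|^2,$$
$$\zeta_k=u_k-\bar u_k,\qquad H_k=h_k(u_k)+\tfrac12\beta_k^2.$$

These five quantities are taken to be zero at $k=0$, as are $w_0$ and $h_0(0)$. The noise $\zeta_k$ has conditional mean zero and conditional variance $\beta_k^2/M$. The two errors satisfy

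$$kF(x_k)\le h_k(u_k)+\frac{\|w_{k+1}\|^2}{2k}+1,\qquad k^2\Phi(x_k)\le\beta_k^2+\|\zeta_k\|^2. \tag{2}$$

**Lemma 1.** *For $0\le s\le t$,*

$$\tfrac12\|w_{t+1}-\bar u_s\|^2+\sum_{k=s}^t\Big[H_k-H_s+\tfrac12(\beta_k-\beta_s)^2\Big]\le Z_{s,t}, \tag{3}$$

*where*

$$Z_{s,t}=\sum_{k=s}^t\Big[\tfrac12+\tfrac12\|\zeta_k\|^2+h_s(\bar u_s)-h_s(u_s)+\langle\zeta_k,\bar u_k-\bar u_s\rangle+\langle\xi_k-\bar\xi_k,u_k-\bar u_s\rangle\Big].$$

*Moreover, $\mathbf EZ_{s,t}\le\frac12\sum_{k=s}^t(1+\mathbf E\beta_k^2/M)$.*

*Proof.* Let $k>s$. The point $u_{k,\omega}$ is the projection of $w_k$ on $kX_\omega$. This set contains $u_{s,\omega}$, because $0\in X_\omega$. Thus $\langle w_k-u_{k,\omega},u_{k,\omega}-u_{s,\omega}\rangle\ge0$. Averaging over $\omega$ and bounding the covariance by Cauchy–Schwarz gives $\langle w_k-\bar u_k,\bar u_k-\bar u_s\rangle\ge\beta_k(\beta_k-\beta_s)$. Therefore

$$\|\bar u_k-\bar u_s\|^2\le\|w_k-\bar u_s\|^2-2\beta_k(\beta_k-\beta_s). \tag{4}$$

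Now expand $\frac12\|w_{k+1}-\bar u_s\|^2$ using $w_{k+1}=u_k+\xi_k$ and $u_k=\bar u_k+\zeta_k$. For $k\ge s$ we have $\langle\bar\xi_k,u_k-\bar u_s\rangle\le h_s(\bar u_s)-h_k(u_k)$. Summing over $k$ and using (4) gives (3). In $Z_{s,t}$ the inner products have mean zero, and $\mathbf Eh_s(\bar u_s)\le\mathbf Eh_s(u_s)$ by Jensen's inequality. □

**Theorem 1** (Rate Without Regularity). *Let Assumption 1 hold. For all $M,T\ge1$,*

$$\mathbf EF(x_T)-F^*\le\sigma R^2\Big(\frac{6+\ln T}{2T}+12e^{-\sqrt M}\Big).$$

*If $M\ge(2+\ln T)^2$, then also $\mathbf E\Phi(x_T)\le7R^2/T$.*

*Proof.* The idea is to absorb the sampling variance into the terms $(\beta_k-\beta_s)^2$. Count time backwards, putting $e_j=\mathbf EH_{T+1-j}$ and $b_j=(\mathbf E\beta_{T+1-j}^2)^{1/2}$. Let

$$\bar e_j=\frac1j\sum_{i\le j}e_i,\qquad B_j=\frac1j\sum_{i\le j}b_i^2,\qquad d_j^2=\frac1{j-1}\sum_{i<j}(b_i-b_j)^2.$$

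Take expectations in (3) with $t=T$, and use the reverse triangle inequality in $L^2$. The choices $s=T+1-j$ for $2\le j\le T$, and $s=0$, give

$$\bar e_{j-1}-\bar e_j+\frac{d_j^2}{2j}\le\frac{1+B_j/M}{2(j-1)},\qquad \frac{\mathbf E\|w_{T+1}\|^2}{2T}+\bar e_T+\frac{B_T}2\le1+\frac{B_T}{2M}. \tag{5}$$

Let $J=\min\{T,\lceil Te^{2-\sqrt M}\rceil\}$ and $L=\sum_{i=J}^{T-1}1/i$. Then $1+L\le\sqrt M$. Put $\Sigma=B_T+\sum_{j=J+1}^Td_j^2/j$. Since $b_j\ge\sqrt{B_{j-1}}-d_j$, concavity of the square root gives $\sqrt{B_j}\ge\sqrt{B_{j-1}}-d_j/j$. By Cauchy–Schwarz, $B_j\le(1+L)\Sigma$ for $J\le j\le T$.

Sum the first inequality of (5) over $j>J$ and add the second. The variance terms on the right total at most $(1+L)^2\Sigma/(2M)\le\Sigma/2$, and $\Sigma/2$ appears on the left. Hence

$$\frac{\mathbf E\|w_{T+1}\|^2}{2T}+\bar e_J\le1+\frac L2. \tag{6}$$

It remains to pass from the last $J$ iterates to the last one. Fix $T-J<s\le T$ and let $b^2=\mathbf E\beta_s^2$. We have $\mathbf E\|u_s-\bar u_s\|^2\le b^2$. For $k>s$, (4) and $M\ge1$ give

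$$\mathbf E\|u_k-\bar u_s\|^2\le\mathbf E\|w_k-\bar u_s\|^2+b^2.$$

As $\|w_k-u_{k-1}\|\le1$, induction yields $(\mathbf E\|u_k-\bar u_s\|^2)^{1/2}\le k-s+b\sqrt{k-s+1}$. Consequently

$$\mathbf Eh_T(u_T)\le\mathbf Eh_s(\bar u_s)+J-1+b\sqrt J\le\mathbf EH_s+\tfrac32J-1.$$

Average over $s$ and apply (2) and (6) to get $T\,\mathbf EF(x_T)\le1+L/2+3J/2$. The first claim follows from $L\le1+\ln T$ and $J\le1+Te^{2-\sqrt M}$.

If $M\ge(2+\ln T)^2$, then $J=1$. Now (2), (6) and $F\ge-\frac12$ give $\mathbf E\beta_T^2\le T+4+L\le5T$. So $T^2\,\mathbf E\Phi(x_T)\le5T(1+1/M)\le7T$. □

The term $\log T/T$ is needed even without sampled constraints [11]. Although averaging reduces the variance only by a factor $M$, the remaining term decays faster than any power of $M$.

### 4.2. Instability with Few Projections

We next show that a term independent of $T$ must appear in Theorem 1.

**Theorem 2** (Averaging Is Necessary). *There is an absolute constant $C$ with the following property. For every $M\ge1$ and $T\ge e^{CM}$, there are polytopes $X_1,\ldots,X_m$ containing $0$ and a unit vector $\xi$ such that ICAPM, applied to $F(x)=\frac12\|x-\xi\|^2$ with exact gradients and any $x_0$, satisfies*

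$$F(x_T)-F^*\ge e^{-CM}$$

*with probability at least $1-1/T$. The same bound holds in expectation. Assumption 1 holds with $\sigma=R=1$, and $m,n$ are polynomial in $T$.*

The construction works as follows. Each new batch of constraints deposits a vector, which we call a *particle*, in its own coordinates. Later projections move all the particles. Some components of the particles act as a clock. Another stores noise from $L$ different time scales and discharges it near time $T$. In units of the batch variance, the objective pulls the iterate to the infeasible side by $O(M)$, and each time scale pushes it back by a constant. So $L=O(M)$ scales suffice.

*Proof.* All implicit constants are absolute.

**Step 1: slow motion of the particles.** Let $B$ be the absolute constant chosen in Step 2. Write $\tau_t=1-t$ and $\varphi(x)=(1-|x+1|)_+$, and define

$$\Theta(a)=\int_\Re e^x\big(\varphi(x)-ae^x\big)_+dx,\qquad W(s)=\frac1{16}\int_0^s\frac{\Theta(a)}{1-a}\,da,$$

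$$S(t,s)=\int_0^{\min(t,s)}\big(2\tau_t\tau_s^2\tau_r^{-4}+2-r\big)\,dr,$$

$$Q_t=(M-\tfrac12)B^2+3+\tfrac1{48}-S(t,t)-W(t).$$

The function $\Theta$ is Lipschitz and nonincreasing on $[0,1]$, and $\Theta(1)>0$. Put $L=80Q_0/\Theta(1)=O(M)$ and $t_*=1-e^{-L}$. Then

$$Q_0\ge1,\qquad Q_{t_*}\le-4Q_0. \tag{7}$$

From now on all times lie in $[0,t_*]$. Let $\Lambda=e^{O(M)}$ bound $|Q|$, $|\dot Q|$ and the Lipschitz constant of $\dot Q$. Put $\theta=1/(12\Lambda^2)$ and $b_t=(1-2\theta\dot Q_tQ_t)^{1/2}$. Then $b_t^2\in[\frac56,\frac76]$ and $|b_t-b_s|\le|t-s|/3$.

A particle born at time $r$ has, at time $t\ge r$, the slow position

$$P(t,r)=\Big(\tau_t^2\mathbf 1_{[0,\tau_r^{-4}]},\ \ 2-t+r,\ \ \tfrac14\big(\varphi(\cdot+\ln\tau_r)-(t-r)e^{(\cdot)}\big)_+,\ \ b_r\Big)$$

in $\mathcal H_1=L^2(\Re)\oplus\Re\oplus L^2(\Re)\oplus\Re$. We have $\|P\|\le3$, and $P$ is $e^{O(M)}$-Lipschitz in $t$. Let $\phi_t=P(t,t)$ and

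$$K(t,s)=S(t,s)-\theta\dot Q_tQ_s-\tfrac12\langle\phi_t,\phi_s\rangle.$$

Since $\|\phi_s\|^2=5+\frac1{24}+b_s^2$, the choices of $Q$ and $b$ give

$$Q_s+W(s)+K(s,s)=(M-\tfrac12)B^2. \tag{8}$$

We claim that

$$K(t,t)+K(s,s)-K(t,s)-K(s,t)\ge0. \tag{9}$$

Let $s<t$ and $\rho=\tau_t/\tau_s$, so that $1-\rho\ge t-s$. The left side of (9) is the sum of the following contributions.

- The first term of $S$ gives $\frac23(2-\rho-\rho^2)-\frac23(t-s)(\tau_s^2-\tau_t^2)$.
- The rest of $S$ gives $\int_s^t(2-r)\,dr\ge t-s$.
- The first component of $\phi$ gives $-(1-\rho^2)$, and the second gives $0$.
- The third component gives at least $-\frac1{16}\min\{1,|\ln\rho|\}^2\ge-\frac16(1-\rho)^2$. Here we used $\|\varphi\|^2=\frac23$ and $\|\varphi'\|^2=2$.
- The fourth component and the term $-\theta\dot Q_tQ_s$ give at least $-(\frac1{18}+\frac1{12})(t-s)^2$.

The first three items total at least $\frac13(1-\rho)^2$, which outweighs the last two. This proves (9).

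Next we factor

$$K(t,s)-K(s,s)=\langle a_t,c_s\rangle \tag{10}$$

in $\mathcal H_2=L^2(0,1)\oplus L^2(0,1)\oplus\Re\oplus\mathcal H_1\oplus\Re$, where

$$a_t=\big(2\tau_t\tau_{(\cdot)}^{-3/2}\mathbf 1_{[0,t]},\ \mathbf 1_{[0,t]},\ -\sqrt\theta\,\dot Q_t,\ -\tfrac12\phi_t,\ -1\big),$$
$$c_s=\big(\tau_s^2\tau_{(\cdot)}^{-5/2}\mathbf 1_{[0,s]},\ (2-\cdot)\mathbf 1_{[0,s]},\ \sqrt\theta\,Q_s,\ \phi_s,\ K(s,s)\big).$$

The first components have squared norms at most $2$ and $\frac14$, and $|K(s,s)|\le3+\frac1{48}$. Hence $\|a_t\|,\|c_s\|\le5$, whatever $B$ and $M$ are. The curves $\phi,a,c$ are $\frac12$-Hölder with constant $e^{O(M)}$.

**Step 2: fast motion after birth.** All particles are born at the same point and then travel quickly to their slow position. In the orthogonal sum $\mathcal H=\Re e\oplus\mathcal H_1\oplus\mathcal H_2$, with $\|e\|=1$, define for $z\in[0,1]$

$$\Gamma_t(z)=Bz^2e+\gamma_t(z),\qquad\gamma_t(z)=(1-z^4)\big(\phi_t+z^4a_t+30z^8c_t\big).$$

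Thus $\Gamma_t(1)=Be$ and $\Gamma_t(0)=\phi_t$. For an absolute constant $A\ge3$ that does not depend on $B$, we have $\|\gamma_t\|\le A$, $\|\gamma_t'\|\le Az^3$ and $\|\gamma_t''\|\le Az^2$. We take $B=2A$.

Fix $t,s$ and let $G(z,y)=\langle\Gamma_t'(z),\Gamma_s(y)\rangle$. Substituting $x=z^4$ and using $\int_0^1(1-2x)x^2(1-x)\,dx=-\frac1{60}$ gives

$$\int_0^1G(z,z)\,dz=\tfrac12\big(B^2-\langle\phi_t,\phi_s\rangle-\langle a_t,c_s\rangle+\langle a_s,c_t\rangle\big). \tag{11}$$

Put $U(z)=\int_0^z\partial_1G(x,x)\,dx$ and $V(y)=\int_0^y\partial_2G(x,x)\,dx$. The bounds on $\gamma$ give

$$\partial_1\partial_2G\ge(4B^2-A^2)y\ge0,\qquad V\ge0,\qquad U(z)\ge\tfrac13(2B^2-A^2)z^3\ge3Az^3.$$

The function $y\mapsto U(z)+V(y)-G(z,y)$ vanishes at $y=z$. It is nonincreasing for $y<z$ and nondecreasing for $y>z$. Therefore

$$G(z,y)\le U(z)+V(y),\qquad \langle\Gamma_t'(z),P\rangle\le U(z)\ \text{ for } P\in\mathcal H_1,\ \|P\|\le3, \tag{12}$$

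with equality in the first inequality when $y=z$.

**Step 3: discretization.** Let

$$k_0=\lfloor\theta T/2\rfloor,\quad N=T-k_0,\quad \Delta=t_*/N,\quad \ell=\lceil\sqrt N\rceil,\quad z_a=(1-a/\ell)_+.$$

Below, $\varepsilon$ denotes a nonnegative quantity of size at most $e^{O(M)}N^{-1/4}$, which may change from line to line. For $1\le j\le i\le N$, the position of particle $j$ at step $i$ is

$$p_{ij}=P(i\Delta,j\Delta)+\Gamma_{j\Delta}(z_{i-j})-\phi_{j\Delta}.$$

In particular $p_{jj}=Be$. Let $t=i\Delta$ and $s=i'\Delta$. Let $\pi=(\pi_{jj'})_{j<i,\,j'<i'}$ be a nonnegative matrix with row and column sums at most $1$. We claim that

$$\sum_{j,j'}\pi_{jj'}\langle p_{i-1,j}-p_{ij},\,p_{i'j'}\rangle\le S(t,s)+W(s)+\int_0^1G(z,z)\,dz+\varepsilon. \tag{13}$$

We also claim that, if $i=i'$ and $\pi$ is the identity, the two sides differ by at most $\varepsilon+C\,\mathbf 1\{i\le\ell\}$.

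Split $p_{i-1,j}-p_{ij}$ into its $P$ part and its $\Gamma$ part. The $P$ part has norm at most $e^{O(M)}\Delta$. When pairing with it, we may replace $p_{i'j'}$ by $P(s,j'\Delta)$ at total cost $\varepsilon$, since at most $\ell$ columns change. The components then contribute as follows.

- The first gives $(2\tau_t+\Delta)\tau_s^2\Delta\sum\pi_{jj'}\min\{\tau_{j\Delta}^{-4},\tau_{j'\Delta}^{-4}\}$. The sum is at most $\sum_{j<\min(i,i')}\tau_{j\Delta}^{-4}$.
- The second gives $\Delta\sum\pi_{jj'}(2-s+j'\Delta)\le\Delta\sum_{1\le a<\min(i,i')}(2-a\Delta)$.
- In the third, the increment lies between $0$ and $\frac14\Delta e^x$ at each $x$, and equals the latter wherever the new position is positive. So the contribution is at most $\frac\Delta{16}\sum_{j'<i'}\tau_{j'\Delta}^{-1}\Theta\big((s-j'\Delta)/\tau_{j'\Delta}\big)$.
- The fourth component does not move.

Each bound is an equality when $i=i'$ and $\pi$ is the identity. Up to $\varepsilon$, the first two are Riemann sums totalling $S(t,s)$. The third is a Riemann sum for $W(s)$, by the substitution $a=(s-r)/\tau_r$.

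The $\Gamma$ part vanishes unless $i-j\le\ell$, in which case it is within $\varepsilon/\ell$ of $\Gamma_t'(z_{i-j})/\ell$. If $i'-j'\le\ell$, then $p_{i'j'}$ is within $\varepsilon$ of $\Gamma_s(z_{i'-j'})$. Otherwise $p_{i'j'}=P(s,j'\Delta)$. In both cases (12) bounds the inner product by

$$\big(U(z_{i-j})+V(z_{i'-j'})+\varepsilon\big)/\ell.$$

Since $U,V\ge0$ and $V(0)=0$, the weighted sum is at most $\frac1\ell\sum_{a=1}^\ell G(z_a,z_a)+\varepsilon$. For the identity matrix this is exact up to $\varepsilon$ if $i>\ell$. If $i\le\ell$, both sums are $O(1)$. This proves both claims.

**Step 4: the constraint sets.** Let $m=M^2T^3$ and $\kappa=\theta/\Delta$. We work in $\Re\xi\oplus(\mathcal H\otimes\Re^m)$, with $\|\xi\|=1$ and standard basis $(\mathbf e_\omega)$ of $\Re^m$. Only the span of the $p_{ij}$ in $\mathcal H$ is used, so the dimension is at most $1+mT^2$.

A *history* is a tuple $I=(I_1,\ldots,I_i)$ of disjoint $M$-subsets of $\{1,\ldots,m\}$, with $0\le i\le N$. Put $\mathbf e_{I_j}=M^{-1/2}\sum_{\omega\in I_j}\mathbf e_\omega$. The ideal state after $I$ is

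$$u^\circ(I)=\kappa Q_{i\Delta}\,\xi+\sqrt\kappa\sum_{j\le i}p_{ij}\otimes\mathbf e_{I_j}.$$

For a history $I$ of length $i-1<N$ and an index $\omega$ not occurring in it, define the ideal projection and its residual by

$$q(I,\omega)=\kappa Q_{i\Delta}\,\xi+\sqrt\kappa\sum_{j<i}p_{ij}\otimes\mathbf e_{I_j}+\sqrt{\kappa M}\,Be\otimes\mathbf e_\omega,$$
$$g(I,\omega)=u^\circ(I)+\xi-q(I,\omega).$$

Averaging $q(I,\omega)$ over $\omega\in I_i$ gives exactly $u^\circ(I_1,\ldots,I_i)$. Our constraints are

$$X_\omega=k_0^{-1}\,\mathrm{conv}\big(\{0\}\cup\{q(I,\omega):\omega\text{ does not occur in }I\}\big).$$

Take histories $I,I'$ of lengths $i-1,i'-1$, both avoiding $\omega$. The matrix $\pi_{jj'}=|I_j\cap I'_{j'}|/M$ is admissible in (13), and

$$\frac{\langle g(I,\omega),q(I',\omega)\rangle}\kappa=\big(1+\kappa(Q_{t-\Delta}-Q_t)\big)Q_s+\sum_{j,j'}\pi_{jj'}\langle p_{i-1,j}-p_{ij},p_{i'j'}\rangle-MB^2.$$

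The first term is within $\varepsilon$ of $(1-\theta\dot Q_t)Q_s$. Substituting (13), (11), (8) and (10) bounds the right side by

$$\tfrac12\big(\langle a_t,c_s\rangle+\langle a_s,c_t\rangle\big)+\varepsilon,$$

which is at most $\varepsilon$ by (9). For $I'=I$, the same computation gives the lower bound $-\varepsilon-C\,\mathbf 1\{i\le\ell\}$, since $\langle a_t,c_t\rangle=0$.

Let $k=k_0+i$. Then $q(I,\omega)\in kX_\omega$. Every $x\in kX_\omega$ is a nonnegative combination of points $q(I',\omega)$ with total weight at most $T/k_0=e^{O(M)}$. Hence

$$\langle g(I,\omega),x-q(I,\omega)\rangle\le\nu_i:=\kappa\big(\varepsilon+C\,\mathbf 1\{i\le\ell\}\big)\qquad\text{for all }x\in kX_\omega. \tag{14}$$

**Step 5: the true iterates follow the ideal states.** The vectors $u_k=kx_k$ satisfy $\|u_k\|\le k$. Moreover, $u_k$ is the batch average of the projections $\hat q_\omega$ of $u_{k-1}+\xi$ on $kX_\omega$. With probability at least $1-1/T$ all sampled indices are distinct, so the batches after iteration $k_0$ form a history. We work on this event.

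Add (14) with $x=\hat q_\omega$ to the projection inequality $\langle u_{k-1}+\xi-\hat q_\omega,\,q(I,\omega)-\hat q_\omega\rangle\le0$. By Young's inequality,

$$\|\hat q_\omega-q(I,\omega)\|^2\le\|u_{k-1}-u^\circ(I)\|^2+2\nu_i.$$

Averaging over the batch shows that the squared distance between the true and ideal states grows by at most $2\nu_i$ at step $i$.

We have $\kappa\ge\theta N\ge\theta T/2\ge k_0$, so the initial distance is at most $k_0+\kappa Q_0\le2\kappa Q_0$. Also $2\sum_i\nu_i\le\kappa e^{O(M)}N^{3/4}\le\kappa^2$ once $T\ge e^{CM}$. The final distance is therefore at most $3\kappa Q_0$, and (7) gives $\langle\xi,u_T\rangle\le-\kappa$. Since $0$ is feasible,

$$F(x_T)-F^*\ge F(x_T)-F(0)\ge-\langle\xi,x_T\rangle\ge\kappa/T\ge\theta/2=e^{-O(M)}.$$

On the remaining event the gap is at least $-\frac12$, so its expectation is at least $\theta/4$ for large $C$. Finally, $\|x^*-\xi\|\le1$ gives Assumption 1 with $R=1$. □

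If the expected gap is at most $T^{-a}$ on all such instances, for some $0<a\le1$, Theorem 2 forces $M\ge(a/C)\ln T$. The instances are polyhedral, hence linearly regular. So for bounded $M$, the dependence of last-iterate bounds on the constraint system cannot be removed.

### 4.3. Convergence Rate with High Probability

The stability sought in [1] is a bound on the whole trajectory. This requires more averaging.

**Theorem 3** (Stability Threshold).

*(a) Let Assumption 1 hold, let $0<\delta<1$ and put $\lambda=\ln(3T/\delta)$. If $M\ge C\sqrt T\lambda^3$, then with probability at least $1-\delta$,*

$$F(x_k)-F^*\le\frac{C\sigma R^2\lambda^3}k,\qquad\Phi(x_k)\le\frac{CR^2\lambda^3}k,\qquad\forall\,1\le k\le T.$$

*(b) If $T\ge16M$, there is a problem with halfplane constraints in $\Re^2$, exact gradients, $\sigma=1$ and $R\le\sqrt2$ on which, with probability at least $1/6$,*

$$\max_{T/2<k\le T}F(x_k)-F^*\ge\frac1{32M^2}.$$

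*Proof.* (a) We use the notation of Section 4.1 and Bernstein's inequality in Hilbert space [14]. It states that if martingale differences have norm at most $a$, and their conditional second moments sum to at most $V$, then their sum has norm at most $C(\sqrt{Vx}+ax)$ with probability at least $1-2e^{-x}$.

Let $\epsilon=\sqrt T/M$ and

$$A_t=\max_{0\le s\le k\le t}\Big\{1,\ \frac{\|w_k\|^2}T,\ \frac{\beta_k^2}{\sqrt T},\ \frac{\|\bar u_k-\bar u_s\|^2}{k-s+1}\Big\}.$$

This is nondecreasing in $t$, at most $4T^2$, and known before the batch producing $x_t$ is drawn. Fix a power of two $A\in[1,8T^2]$, and multiply $\zeta_k$ and $\xi_k-\bar\xi_k$ by $\mathbf 1\{A_k\le A\}$. Then $\zeta_k$ is a sum of $M$ martingale differences, each of norm at most $2\epsilon\sqrt A$, with total variance at most $\epsilon A$. With $r=t-s+1$, Bernstein's and Azuma's inequalities give

$$\|\zeta_t\|^2\le C\epsilon\lambda A,\qquad\sum_{k=s}^t\langle\zeta_k,\bar u_k-\bar u_s\rangle\le CrA\sqrt{\epsilon\lambda},\qquad\sum_{k=s}^t\langle\xi_k-\bar\xi_k,\bar u_k-\bar u_s\rangle\le Cr\sqrt{A\lambda}.$$

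By a union bound, these hold for all $s\le t\le T$ and all such $A$ with probability at least $1-\delta$. Choose $A\in[A_t,2A_t)$. The other terms of $Z_{s,t}$ obey $h_s(\bar u_s)-h_s(u_s)\le\|\zeta_s\|$ and $\langle\xi_k-\bar\xi_k,\zeta_k\rangle\le2\|\zeta_k\|$. We obtain

$$Z_{s,t}\le(t-s+1)\nu_t,\qquad1+\|\zeta_t\|^2\le\nu_t,\qquad\nu_t:=C\big(A_t\sqrt{\epsilon\lambda}+\sqrt{A_t\lambda}\big).$$

The rest of the argument is deterministic. Fix $t\ge1$, and let $\nu=\nu_t$ and $D=\max_{0\le k\le t}(-H_k)\in[0,t]$.

For $s\le k\le t$, let $\bar H_j$ be the mean of $H_{k-j+1},\ldots,H_k$. By (3), $\bar H_{j-1}-\bar H_j\le\nu/(j-1)$ and $\bar H_{k-s+1}\le H_s+\nu$. Summing gives $H_k\le H_s+2\nu\lambda$. In particular,

$$H_k\le2\nu\lambda,\qquad H_t\le-D+2\nu\lambda. \tag{15}$$

Inequality (3) also gives

$$\|w_{k+1}-\bar u_s\|^2\le2(k-s+1)(H_s+D+\nu). \tag{16}$$

We have $\|\bar u_k-w_{k+1}\|\le2\sqrt\nu$ and $\beta_k^2\le2H_k+2\|w_k\|$. So (15) and (16) imply $A_t\le C(D+\nu\lambda)$. Insert this in the definition of $\nu$. For any fixed $c>0$, if $\epsilon\lambda^3$ is small enough, we get

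$$\nu\lambda\le cD+C_c\lambda^3. \tag{17}$$

Next we show that

$$\|w_{t+1}\|^2/(2t)\le\tfrac{35}{36}D+C\nu. \tag{18}$$

If $H_s\ge-\frac89D$ for all $1\le s\le t/4$, this follows from (3) with $s=0$ and from $D\le t$. Otherwise some such $s$ has $H_s+D<D/9$. Then $\|\bar u_s\|\le\|w_s\|$ and two uses of (16) give

$$\|w_{t+1}\|\le\sqrt{2s(D+\nu)}+\sqrt{2t(D/9+\nu)}\le\sqrt{2t}\,\big(\tfrac56\sqrt D+\tfrac32\sqrt\nu\big),$$

which again implies (18).

Combining (2), (15), (18) and (17), with $c$ a small absolute constant,

$$tF(x_t)+\tfrac12\beta_t^2\le-\tfrac1{36}D+C\nu\lambda\le C\lambda^3.$$

This is the first bound. Since $F\ge-\frac12$, it also gives $\beta_t^2\le t+C\lambda^3$. By (17), $\|\zeta_t\|^2\le t+C\lambda^3$, and the second bound follows from (2).

(b) Let $d=1/(4M)$ and $F(x)=\frac12\|x-(d,1)\|^2$. Take $m=MT$ sets, one equal to $\{x^{(1)}+x^{(2)}\le0\}$ and the others equal to $\{x^{(2)}\le0\}$. Then $x^*=0$ and $F(x)-F^*\ge-d^2/2-x^{(2)}$.

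Until the rare set is drawn, $y_k=(d,1/k)$ and $x_k=(d,0)$. With probability at least $\frac12(1-1/m)^{m-1}>\frac16$, it is drawn exactly once in the first $T$ iterations, at some $k>T/2\ge8M$. At that iteration $-x_k^{(2)}=(d-1/k)/(2M)\ge1/(16M^2)$, which proves the claim. □

By part (b), a trajectory bound of order $1/k$ up to logarithms requires $M\ge\sqrt T$ up to logarithms. Part (a) uses $T^{3/2}$ projections in total, again up to logarithms. For comparison, [1] budgets $O(T^2)$ projections for its trajectory bound on $\|x_k-x^*\|^2$, under regularity and with exact gradients.

## 5. APPLICATIONS FOR ICAPM

### 5.1. SVM in Online Learning

Consider $\min\frac12\|\phi\|^2$ subject to $y\langle\phi,a\rangle\ge1$ for almost every example $(a,y)$. Assume $\|a\|\le1$ and treat any offset as an extra feature. If the maximum margin is $\gamma>0$, Assumption 1 holds with $\sigma=1$ and $R=1/\gamma$. With $M$ as in Theorem 3(a), with probability at least $1-\delta$ and for all $k\le T$,

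$$\|\phi_k\|^2\le\frac1{\gamma^2}\Big(1+\frac{C\lambda^3}k\Big),\qquad\mathbf E_{(a,y)}\big(1-y\langle\phi_k,a\rangle\big)_+^2\le\frac{C\lambda^3}{\gamma^2k}.$$

The second quantity also bounds the test error. The algorithm needs neither $\gamma$ nor a regularization parameter, and the data distribution may have infinite support.

### 5.2. Network Consensus Problem

On a connected graph, let $F(x)=\frac12\sum_i\|x^{(i)}-p_i\|^2$ and impose $x^{(i)}=x^{(j)}$ on each edge. Then $R^2=\sum_i\|p_i-\bar p\|^2$, where $\bar p$ is the mean of the $p_i$. The quantity $2\Phi$ is the mean squared disagreement across an edge. Theorems 1 and 3 bound this disagreement and the optimality gap with no dependence on the spectral gap of the network.

## 6. CONCLUSION

Averaging changes the worst-case behavior of random constraint projection. With a bounded number of projections and the standard stepsize, the current iterate has no rate that is uniform over constraint systems. Polylogarithmically many projections restore the unconstrained rate in expectation. About $\sqrt T$ are necessary and sufficient to restore it along the whole trajectory. We have not determined the exact threshold in expectation, which lies between $\log T$ and $\log^2T$.
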